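# Reliability of Linear Erasure Codes with Uninterrupted Repair: A Bethe Ansatz Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a storage system protected by a linear erasure code. Disk lifetimes are independent and exponential, and every repair takes the same fixed time. Earlier exact analyses restart all repairs in progress whenever another disk fails. We ask which codes can still be analyzed exactly when repairs run without interruption.

For every Hamming code, every MDS code with at most two check symbols, and every failure rate, we determine the exact exponential decay rate of the reliability function and its leading constant. Both are given by the roots of a single polynomial of degree $n-k$.

We also prove a converse. Call a code solvable if its long-term survival probability, suitably normalized, is an exponential polynomial in the ordered remaining repair times. A linear code with minimum distance at least three and no identically zero coordinate is solvable if and only if it has the erasure patterns of a direct sum of Hamming codes and double parity MDS codes. No MDS code with three or more check symbols is solvable in this sense.

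## I. Introduction

An erasure coded storage system spreads the $n$ symbols of a codeword over $n$ disks and rebuilds failed disks from the survivors. Data is lost when the disks that are down at one instant form an erasure pattern that the code cannot correct. Since a rebuild moves a fixed amount of data, a constant is a natural model for its duration.

The reliability function $R(t)$ is the probability that no data is lost up to time $t$. With exponential lifetimes and repairs it is governed by a finite Markov chain [1], [2]. Vaishampayan and Campello [3] treated constant repair duration for all MDS codes by computing volumes of polytopes. They note that a conventional code allows one repair to continue while another begins, but they analyze the convention in which each new failure restarts the repairs in progress. Aggarwal [4] obtained the Laplace transform of the time to data loss for serial and parallel constant repair, again with restarts.

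With restarts, only one clock runs at a time. Without them, up to $n-k$ clocks run at once. This difficulty is familiar from scan statistics, where determinantal sums [5] and closed forms for special cluster sizes [6] are known. Those formulas count the points in a window, whereas here it also matters which disks have failed.

We ask for which codes an exact solution survives when the restart convention is dropped. Put $r=n-k$, take the repair duration as the unit of time, and let $\lambda$ be the failure rate of a disk. Our contributions are as follows.

1. For a Hamming code over $\mathbb F_Q$ and any $\lambda>0$, we show that $R(t)\sim Ce^{-\theta t}$ with $\theta=n\lambda-\sum_{a=1}^r\alpha_a$, where
$$\alpha_ae^{\alpha_a}\prod_{b\ne a}(\alpha_a-q\alpha_b)=\gamma\prod_{b\ne a}(q\alpha_a-\alpha_b),\qquad a=1,\dots,r. \tag{1}$$
Here $q=1/Q$ and $\gamma=Q^{r-1}\lambda e^\lambda$. We identify the relevant solution and express $C$ through it (Thm. 2). The estimate $e^{-\theta t}$ is within a factor $e^{n\lambda}$ of $R(t)$ at all times (Thm. 1).

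2. The same result holds for $(n,n-2)$ MDS codes, with $Q=n-1$. In that case we solve (1) in parametric form (Cor. 2).

3. Among linear codes with minimum distance at least three and no identically zero coordinate, these two families and their direct sums account for all solvable codes, up to equality of erasure patterns (Thm. 3). Solvability is made precise in Def. 1. Every other such code fails to be solvable at every $\lambda$.

Several tools are borrowed. The Hall–Littlewood amplitudes, and the reduction of $q$-integer rates to a two-body boundary condition, come from the Bethe ansatz for $q$-bosons [7], [8]. Povolotsky [8] showed that this ansatz forces $q$-integer rates in a zero range process, which is the nearest precedent we know for our converse. Writing Bethe equations as a divisibility condition goes back to Baxter, and was used perturbatively in [9]. The braid relations for flags of a projective space are classical [10], as is the role of such relations as a consistency condition for the ansatz [11]. Our converse derives the braid relations from a single positive eigenfunction, without assuming that it has Bethe form.

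Sec. II states the model. Sec. III treats general linear codes, Sec. IV gives the exact solution, and Sec. V proves the converse. Sec. VI contains numerical examples and Sec. VII concludes. A renewal argument and two facts about lattices are proved in the appendices.

## II. Assumptions, Problem Statement and an Example

Fix an $(n,k)$ linear code over a finite field, with $1\le k<n$, and an $r\times n$ parity check matrix with no zero column. We identify the set $E$ of disks with the columns. An erasure pattern is correctable exactly when its columns are linearly independent.

For $I\subseteq E$, let $\operatorname{cl}I$ be the set of disks whose columns lie in the span of $I$. Such sets are called *flats*, and the rank of a flat is the dimension of its span. The flats form a geometric lattice [12].

> Working disks fail independently at rate $\lambda>0$. A failed disk returns to service exactly one time unit later, whatever happens to the other disks. Data is lost when the failed disks first form a dependent set.

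For repair duration $t_{\rm rep}$, replace $\lambda$ by $\lambda t_{\rm rep}$ and $t$ by $t/t_{\rm rep}$.

**Example 1.** Let three different disks of a $(4,2)$ MDS code fail at times $x_1<x_2<x_3$. With restarts, data is lost when $x_2-x_1<1$ and $x_3-x_2<1$. Here it is lost only when $x_3-x_1<1$. The constraints no longer concern successive differences separately, so the volume rules of [3] do not apply.

A *state* $\xi=\{(e_1,v_1),\dots,(e_j,v_j)\}$ consists of an independent set of failed disks $e_i$ and their remaining repair times $v_i\in(0,1]$. Write $|\xi|=\sum v_i$. Let $R_\xi(t)$ be the reliability function from initial state $\xi$, so that $R=R_\emptyset$. Thm. 1 shows that
$$R_\xi(t)\sim C\,\Phi(\xi)\,e^{-\theta t}\quad(t\to\infty),\qquad \Phi(\emptyset)=1. \tag{2}$$
We call $\theta$ the *loss rate* and $\Phi$ the *survival profile*.

Let $\mathcal S=\{v:0\le v_1\le\dots\le v_r\le1\}$. For a function $g$ on states and an ordered basis $\mathbf e=(e_1,\dots,e_r)$ of columns, put
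$$g_{\mathbf e}(v)=g(\{(e_i,v_i):v_i>0\}),\qquad v\in\mathcal S .$$
Every state arises in this way. The *flag* of $\mathbf e$ is the chain $E=F_0\supset F_1\supset\dots\supset F_r=\emptyset$, where $F_l=\operatorname{cl}\{e_{l+1},\dots,e_r\}$.

**Definition 1.** An **exponential polynomial** is a finite sum $\sum_\alpha A_\alpha(v)e^{-\alpha\cdot v}$, with $\alpha\in\mathbb C^r$ and polynomials $A_\alpha$. The code is **solvable at $\lambda$** if every $\Phi_{\mathbf e}$ is an exponential polynomial on $\mathcal S$.

The problem is to find the solvable codes and to compute $\theta$, $\Phi$ and $C$ for them.

## III. Analysis for General Linear Codes

### A. Reduction to Volumes

A *history* from state $\xi$ consists of failure instants $0<x_1<\dots<x_s$ and a failure pattern $\mathbf f\in E^s$. It is *safe* if, at each time $u\ge0$, the columns $e_i$ with $v_i>u$ and the columns $f_i$ with $x_i\le u<x_i+1$ together form a linearly independent list. In particular, a disk under repair does not fail.

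Let $\xi_t$ be the resulting state at time $t$. Put $\zeta=\lambda e^\lambda$ and
$$(M_tg)(\xi)=\sum_{s\ge0}\zeta^s\sum_{\mathbf f\in E^s}\int g(\xi_t)\,dx_1\cdots dx_s, \tag{3}$$
where the integral is over safe histories with $x_s\le t$. Thus $M_t1$ is a generating function for the volumes of the no-error regions. Splitting a history at time $t$ gives $M_{t+u}=M_tM_u$.

**Proposition 1.** *There are a number $p>0$ and a bounded positive function $h$, with $h(\emptyset)=1$, that have the following properties.*

*(i) $e^{pt}\le(M_t1)(\emptyset)\le e^{p(t+1)}$ for all $t\ge0$.*

*(ii) For bounded measurable $g$, $e^{-pt}(M_tg)(\xi)\to h(\xi)\langle g\rangle/\langle h\rangle$ as $t\to\infty$, where*
$$\langle g\rangle=\sum_{I\text{ independent}}\zeta^{|I|}\int_{(0,1)^I}h(\{(e,1-v_e)\}_{e\in I})\,g(\{(e,v_e)\}_{e\in I})\,dv. \tag{4}$$

*(iii) $M_th=e^{pt}h$.*

*(iv) The numbers $p$ and $\int_{\mathcal S}h_{\mathbf e}\varphi$, for bounded measurable $\varphi$, are real analytic in $\zeta\in(0,\infty)$.*

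The proof is in Appendix A.

**Corollary 1.** *Let $g$ be bounded, with $g(\emptyset)=1$ and $M_tg=e^{zt}g$ for all $t$. Then either $\operatorname{Re}z<p$, or $z=p$ and $g=h$. If $g$ is positive, the second alternative holds.*

*Proof.* By (ii), $e^{(z-p)t}$ converges to $\langle g\rangle/\langle h\rangle$. Either this limit is $0$ and $\operatorname{Re}z<p$, or it is $1$ and $z=p$. In the second case (ii) gives $g=h$. For positive $g$ the limit is not $0$. ∎

**Theorem 1.** *Relation (2) holds with*
$$\theta=n\lambda-p,\qquad\Phi(\xi)=e^{\lambda|\xi|}h(\xi),\qquad C=\langle e^{-\lambda|\cdot|}\rangle/\langle h\rangle .$$
*Moreover, $e^{-r\lambda}\le e^{\theta t}R(t)\le e^{n\lambda}$ for all $t\ge0$.*

*Proof.* In a safe history with $s$ failures, the total down time in $[0,t]$ is $|\xi|+s-|\xi_t|$. The history therefore has probability density $\lambda^s\exp(-\lambda(nt-|\xi|-s+|\xi_t|))$. Hence
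$$R_\xi(t)=e^{-n\lambda t+\lambda|\xi|}\,(M_te^{-\lambda|\cdot|})(\xi). \tag{5}$$
Now (2) follows from (ii). Since $0\le|\xi_t|\le r$, (i) gives $e^{-r\lambda}\le e^{\theta t}R(t)\le e^p$. Finally, $R\le1$ forces $\theta\ge0$, that is, $p\le n\lambda$. ∎

In particular, the code is solvable exactly when every $h_{\mathbf e}$ is an exponential polynomial.

### B. A Boundary Value Problem on the Simplex

For $f\in F_{l-1}\setminus F_l$, let $\mathbf e[l,f]$ be obtained from $\mathbf e$ by deleting $e_l$ and appending $f$. It is again an ordered basis. We write $\partial_i=\partial/\partial v_i$, and $0^l$ for a string of $l$ zeros.

**Lemma 1.** *Suppose every $g_{\mathbf e}$ extends to an entire function. Then $M_tg=e^{zt}g$ for all $t$ if and only if, for all $\mathbf e$, $1\le l\le r$ and $w\in\mathbb R^{r-l}$,*
$$(z+\partial_1+\dots+\partial_r)g_{\mathbf e}=0, \tag{6}$$
$$-\partial_lg_{\mathbf e}(0^l,w)=\zeta\sum_{f\in F_{l-1}\setminus F_l}g_{\mathbf e[l,f]}(0^{l-1},w,1). \tag{7}$$

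*Proof.* Let $\xi-x$ be the state reached after time $x$ without failures. Put $(Jg)(\xi)=\zeta\sum_fg(\xi\cup\{(f,1)\})$, summed over $f$ outside the closure of the failed disks. Separating the first failure in (3) shows that $U_t=M_tg$ solves
$$U_t(\xi)=g(\xi-t)+\int_0^t(JU_{t-x})(\xi-x)\,dx .$$
By Gronwall's inequality, it is the only solution bounded on bounded time intervals. So the eigenvalue equation is equivalent to
$$g(\xi)-e^{-zt}g(\xi-t)=\int_0^te^{-zx}(Jg)(\xi-x)\,dx .$$

Both sides are continuous and piecewise smooth in $t$, and both vanish at $t=0$. They agree exactly when their right derivatives agree. At the state with coordinates $(0^l,w)$, where the entries of $w$ are positive, this condition reads
$$\Big(z+\sum_{i>l}\partial_i\Big)g_{\mathbf e}(0^l,w)=\zeta\sum_{j=1}^l\ \sum_{f\in F_{j-1}\setminus F_j}g_{\mathbf e[j,f]}(0^{l-1},w,1).$$
These equations, for $0\le l\le r$, extend to all $w$ by analyticity. The case $l=0$ is (6). Case $l$ at $w$ minus case $l-1$ at $(0,w)$ is (7). Conversely, summing (6) and (7) recovers every case. ∎

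Define the rotation $\rho v=(v_2,\dots,v_r,v_1+1)$.

**Lemma 2.** *Let $H$ be a vector valued entire function satisfying (6). Suppose that $-\partial_1H(0,w)=\Gamma H(w,1)$ for a constant matrix $\Gamma$. Then*
$$-\partial_1H(v)=\Gamma H(\rho v), \tag{8}$$
$$(-1)^r\partial_1\cdots\partial_rH=e^{-z}\Gamma^rH. \tag{9}$$

*Proof.* By (6), $H(v+x\mathbf 1)=e^{-zx}H(v)$, where $\mathbf 1=(1,\dots,1)$. Translating the hypothesis by $v_1\mathbf 1$ gives (8). The first coordinate of $\rho^jv$ is $v_{j+1}$ for $j<r$, and $\rho^rv=v+\mathbf 1$. Applying (8) $r$ times therefore gives (9). ∎

## IV. The Exact Loss Rate for Codes of Hamming Type

### A. Motivating Example: Single Parity

For the $(n,n-1)$ parity code we have $r=1$. Equation (6) gives $g_{\mathbf e}(v)=e^{-zv}$, and (7) becomes $ze^z=n\zeta$. By Cor. 1, $p$ is the positive root. Thus $\theta=n\lambda-p$, where $pe^p=n\lambda e^\lambda$.

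For larger $r$, (7) imposes $r$ conditions on faces of different dimensions. We now describe codes for which they all follow from conditions on facets.

### B. Codes of Hamming Type

**Definition 2.** A code is of **Hamming type $(Q,m)$**, with integers $Q\ge2$ and $m\ge1$, if every flat of rank $j$ contains $m(1+Q+\dots+Q^{j-1})$ disks.

A Hamming code over $\mathbb F_Q$ has type $(Q,1)$. Repeating each of its parity check columns $m$ times gives type $(Q,m)$. An $(n,n-2)$ MDS code has type $(n-1,1)$. For a code of Hamming type, put
$$q=1/Q,\qquad\gamma=mQ^{r-1}\lambda e^\lambda,\qquad[j]!=\prod_{i=1}^j\frac{1-q^i}{1-q}.$$

**Definition 3.** A **Bethe polynomial** is a polynomial $P(x)=\prod_{a=1}^r(x-\alpha_a)$, with nonzero complex roots, such that $B_P/P$ is entire, where
$$B_P(x)=xe^xq^rP(x/q)+\gamma P(qx). \tag{10}$$

The conditions $B_P(\alpha_a)=0$ are the equations (1). When the roots are distinct, they are equivalent to Def. 3.

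For entire $B$ and monic $P$ of degree $r$, let $\operatorname{rem}(B,P)$ be the polynomial of degree less than $r$ for which $(B-\operatorname{rem}(B,P))/P$ is entire. Hermite's formula, with a contour enclosing the roots of $P$, is
$$\operatorname{rem}(B,P)(x)=\frac1{2\pi i}\oint\frac{B(y)}{P(y)}\,\frac{P(y)-P(x)}{y-x}\,dy .$$
It shows that $\operatorname{rem}(B_P,P)$ is analytic in $\gamma$ and in the coefficients of $P$.

For $\alpha\in\mathbb C^r$ define
$$G_\alpha(v)=\frac1{[r]!}\sum_{\pi\in S_r}\ \prod_{i<j}\frac{\alpha_{\pi(i)}-q\alpha_{\pi(j)}}{\alpha_{\pi(i)}-\alpha_{\pi(j)}}\ \exp\Big(-\sum_i\alpha_{\pi(i)}v_i\Big). \tag{11}$$
This is an antisymmetric entire function of $\alpha$ divided by the Vandermonde product. It is therefore entire in $(\alpha,v)$ and symmetric in $\alpha$. The identity [13, III (1.4)] states that $G_\alpha(0)=1$. If $\varepsilon_j$ is the $j$th elementary symmetric polynomial, then
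$$\varepsilon_j(-\partial)G_\alpha=\varepsilon_j(\alpha)G_\alpha. \tag{12}$$
Also $P(-\partial_i)G_\alpha=0$ for each $i$, so $G_\alpha$ is an exponential polynomial even when roots coincide.

**Theorem 2.** *Consider a code of Hamming type and any $\lambda>0$. Exactly one Bethe polynomial $P_\gamma$ maximizes $\operatorname{Re}\sum_a\alpha_a$. Its roots satisfy*
$$\boxed{\ \theta=n\lambda-\sum_{a=1}^r\alpha_a,\qquad h_{\mathbf e}=G_\alpha\ \text{ for every }\mathbf e.\ }$$
*In particular, the code is solvable. The polynomials $P_\gamma$, $\gamma>0$, are also the only family of real Bethe polynomials that is analytic in $\gamma$ and satisfies*
$$\lim_{\gamma\to0}\gamma^{-r}P_\gamma(\gamma x)=\Pi_0(x):=\sum_{j=0}^r(-1)^{r-j}\frac{[r]!}{[j]!\,[r-j]!}\,x^j. \tag{13}$$

By Thm. 1 and (4), $C$ is then a ratio of finite sums of integrals of explicit exponential polynomials over simplices. Up to signs, $\Pi_0$ is a Rogers–Szegő polynomial. We first show that every Bethe polynomial gives an eigenfunction.

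**Lemma 3.** *Let $P$ be a Bethe polynomial, let $z=\sum_a\alpha_a$, and define $g$ by $g_{\mathbf e}=G_\alpha$ for all $\mathbf e$. Then $M_tg=e^{zt}g$ and $\prod_a\alpha_a=\gamma^re^{-z}$.*

*Proof.* Equation (6) is the case $j=1$ of (12). Since $|F_{l-1}\setminus F_l|=mQ^{r-l}$, equation (7) reads
$$-\partial_lG_\alpha(0^l,w)=\gamma q^{l-1}G_\alpha(0^{l-1},w,1).$$
This follows from the two identities
$$\partial_{i+1}G_\alpha=q\,\partial_iG_\alpha\quad\text{on }v_i=v_{i+1}, \tag{14}$$
$$-\partial_1G_\alpha(0,w)=\gamma G_\alpha(w,1). \tag{15}$$

Identity (14) holds for all $\alpha$, and by continuity it suffices to treat distinct $\alpha_a$. Write $a=\pi(i)$ and $b=\pi(i+1)$. The operator $q\partial_i-\partial_{i+1}$ multiplies the term $\pi$ of (11) by $\alpha_b-q\alpha_a$. The resulting factor
$$\frac{(\alpha_b-q\alpha_a)(\alpha_a-q\alpha_b)}{\alpha_a-\alpha_b}$$
changes sign when $a$ and $b$ are exchanged. On $v_i=v_{i+1}$ the rest of the term is unchanged, so the terms cancel in pairs.

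For (15), first let the $\alpha_a$ be arbitrary distinct nonzero numbers. Let $\alpha^{(a)}$ be $\alpha$ with $\alpha_a$ omitted. Group the terms of the left side of (15) by $\pi(1)$ and those of the right side by $\pi(r)$, and use
$$\prod_{b\ne a}(\alpha_a-q\alpha_b)=\frac{q^rP(\alpha_a/q)}{(1-q)\alpha_a},\qquad\prod_{b\ne a}(q\alpha_a-\alpha_b)=-\frac{P(q\alpha_a)}{(1-q)\alpha_a}.$$
This gives
$$-\partial_1G_\alpha(0,w)-\gamma G_\alpha(w,1)=\frac1{1-q^r}\sum_a\frac{e^{-\alpha_a}B_P(\alpha_a)}{\alpha_aP'(\alpha_a)}\,G_{\alpha^{(a)}}(w).$$

Substitute $B_P(\alpha_a)=\sum_jb_j\alpha_a^j$, where the $b_j$ are the coefficients of $\operatorname{rem}(B_P,P)$. The right side becomes $\sum_jb_jY_j(\alpha,w)$. Each $Y_j$ is symmetric in $\alpha$, and its product with the Vandermonde product is holomorphic on $(\mathbb C\setminus\{0\})^r$. Hence $Y_j$ itself is holomorphic there, and the identity extends to repeated nonzero roots. For a Bethe polynomial all $b_j$ vanish, which proves (15).

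Lemma 1 now gives the eigenvalue equation. The product formula follows from (9) and (12). ∎

*Proof of Theorem 2.* We construct $P_\gamma$ for small $\gamma$, and then use $h$ to continue it to all $\gamma$.

*Small $\gamma$.* Put $P(x)=\gamma^r\Pi(x/\gamma)$, with $\Pi$ real and monic. The divisibility condition becomes
$$\operatorname{rem}\big(xe^{\gamma x}q^r\Pi(x/q)+\Pi(qx),\ \Pi\big)=0 .$$
At $\gamma=0$ the left side is $\operatorname{rem}(L\Pi,\Pi)$, where
$$L\Pi=xq^r\Pi(x/q)+\Pi(qx)-(x+1)\Pi(x).$$
We have $Lx^j=(q^j-1)x^j+(q^{r-j}-1)x^{j+1}$. So $L$ is triangular on polynomials of degree at most $r$, with eigenvalues $q^j-1$ for $0\le j\le r$, and $L\Pi_0=0$.

The derivative of $\operatorname{rem}(L\Pi,\Pi)$ at $\Pi_0$ is $\delta\mapsto\operatorname{rem}(L\delta,\Pi_0)$. This is the map induced by $L$ modulo $\Pi_0$. Its eigenvalues are $q^j-1$ for $1\le j\le r$, so it is invertible. The implicit function theorem gives a locally unique analytic solution near $(0,\Pi_0)$. Since $\Pi_0(0)\ne0$, it yields Bethe polynomials for small $\gamma>0$.

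Their roots are closed under conjugation and tend to $0$. Thus $G_\alpha$ is real and tends to $G_0=1$ uniformly on $\mathcal S$. It is positive for small $\gamma$, so Lemma 3 and Cor. 1 give $p=\sum\alpha_a$ and $h_{\mathbf e}=G_\alpha$ in that range.

*All $\gamma$.* Fix $\mathbf e$ and a nonzero smooth $\varphi\ge0$ supported in the interior of $\mathcal S$. Define
$$a_j=\frac{\int h_{\mathbf e}\,\varepsilon_j(\partial)\varphi}{\int h_{\mathbf e}\,\varphi},\qquad P_\gamma(x)=\sum_{j=0}^r(-1)^ja_jx^{r-j}.$$
The denominator is positive, so the $a_j$ are analytic on $(0,\infty)$ by Prop. 1(iv). For small $\gamma$, integration by parts and (12) show that $P_\gamma$ is the polynomial just constructed. The analytic identities
$$\operatorname{rem}(B_{P_\gamma},P_\gamma)=0,\qquad a_1=p,\qquad a_r=\gamma^re^{-p}$$
therefore hold for small $\gamma$, and hence for all $\gamma>0$. So $P_\gamma$ is always a Bethe polynomial with root sum $p$.

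*Uniqueness.* By Lemma 3 and Cor. 1, any Bethe polynomial has either $\operatorname{Re}\sum\alpha_a<p$, or $\sum\alpha_a=p$ and $G_\alpha=h_{\mathbf e}$. The second alternative holds for $P_\gamma$, and by (12) it determines the polynomial. Finally, an analytic family satisfying (13) agrees with $P_\gamma$ for small $\gamma$ by local uniqueness, and so agrees with it everywhere. ∎

### C. Double Parity Codes

**Corollary 2.** *For an $(n,n-2)$ MDS code, put*
$$b(\phi)=2\arctan\Big(\frac{n-2}{n}\cot\phi\Big)-\phi,\qquad0<\phi<\phi_0:=\arccos\frac n{2n-2}.$$
*For every $\lambda>0$, exactly one $\phi$ solves the first equation below, and the second gives the loss rate:*
$$\frac{b}{\sin\phi}\,e^{b\cot\phi}=(n-1)\lambda e^\lambda,\qquad\theta=n\lambda-2b\cot\phi .$$

*Proof.* We have $b(\phi_0)=0$, $b'<0$ and $b(0+)=\pi$. Hence $\gamma(\phi)=be^{b\cot\phi}/\sin\phi$ has negative derivative and maps $(0,\phi_0)$ onto $(0,\infty)$. Take $\alpha_{1,2}=b(\cot\phi\pm i)$ and $q=1/(n-1)$. Then $\alpha_1e^{\alpha_1}=\gamma e^{i(\phi+b)}$, and
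$$\frac{q\alpha_1-\alpha_2}{\alpha_1-q\alpha_2}=\frac{n+i(n-2)\cot\phi}{n-i(n-2)\cot\phi}=e^{i(\phi+b)}.$$
So (1) holds for $a=1$, and by conjugation for $a=2$. As $\gamma\to0$, $\alpha_{1,2}/\gamma\to e^{\pm i\phi_0}$. These are the roots of $\Pi_0=x^2-(1+q)x+1$, so the last part of Thm. 2 applies. ∎

## V. Classification of the Solvable Codes

A geometric lattice is *modular* if $\operatorname{rk}X+\operatorname{rk}Y=\operatorname{rk}(X\vee Y)+\operatorname{rk}(X\wedge Y)$ for all $X,Y$. In rank three this says that any two lines meet.

**Theorem 3.** *For a linear code with minimum distance at least three and no identically zero coordinate, the following are equivalent.*

*(a) The code is solvable at some $\lambda>0$.*

*(b) Its lattice of flats is modular.*

*(c) It is a direct sum of codes, each of which is an MDS code with two check symbols or has the same correctable erasure patterns as a Hamming code.*

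*(d) The code is solvable at every $\lambda>0$.*

### A. Operators on Flags

In a geometric lattice of rank $r$, a flag is a maximal chain $\mathcal F=(F_0>\dots>F_r)$. For a function $y$ on flags and $1\le i<r$, let $(T_iy)(\mathcal F)$ be the sum of $y$ over the flags that differ from $\mathcal F$ in $F_i$ and nowhere else.

The flags that agree outside position $i$ form a class of some size $N\ge2$. On this class $T_i$ is the all-ones matrix minus the identity, with eigenvalues $N-1$ and $-1$. Thus $T_i$ is invertible. Also $T_iT_j=T_jT_i$ when $|i-j|\ge2$.

**Lemma 4.** *For $1\le l\le r$,*
$$(T_l\cdots T_{r-1}y)(\mathcal F)=\sum_fy(F_0,\dots,F_{l-1},\,F_{l+1}\vee f,\dots,F_r\vee f,\,F_r),$$
*where $f$ runs over the atoms below $F_{l-1}$ and not below $F_l$.*

*Proof.* For $l=r$ both sides equal $y(\mathcal F)$. For $l<r$, group the atoms by $F_l'=F_{l+1}\vee f$. This runs over the elements other than $F_l$ that lie strictly between $F_{l+1}$ and $F_{l-1}$. The group of $F_l'$ consists of the atoms below $F_l'$ and not below $F_{l+1}$. Downward induction on $l$ completes the proof. ∎

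For $1\le i\le r-2$, put
$$D_i=T_iT_{i+1}T_i-T_{i+1}T_iT_{i+1}.$$
Fix all entries of a flag except $\ell=F_i$ and $x=F_{i+1}$. These are a line and a point of the rank three interval $[F_{i+2},F_{i-1}]$.

**Lemma 5.** *We have*
$$(D_iy)(\ell,x)=\sum_{\ell'}\ \sum_{x'<\ell'}y(\ell',x'),$$
*where $\ell'$ runs over the lines of the interval that have no point in common with $\ell$. In particular, $D_i=0$ if and only if all intervals $[F_{i+2},F_{i-1}]$ are modular.*

*Proof.* Consider the matrix entry from $(\ell,x)$ to $(\ell',x')$. A path counted by $T_iT_{i+1}T_i$ passes through the line $x\vee x'$. There is one such path if $x\not<\ell'$ and $x'\not<\ell$, and none otherwise. A path counted by $T_{i+1}T_iT_{i+1}$ passes through a common point of $\ell$ and $\ell'$. There is one such path if the same two conditions hold and the lines meet, and none otherwise. Subtracting gives the formula. ∎

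The next lemma is proved in Appendix B.

**Lemma 6.** *(i) A geometric lattice whose rank three intervals are all modular is modular.*

*(ii) In a modular geometric lattice of rank at least two, there is a positive function on the atoms whose sum over the atoms not below $X$ equals $1$ for every coatom $X$.*

### B. Proof of Theorem 3

**(a) implies (b).** Lattices of rank at most two are modular, so let $r\ge3$. Since the minimum distance is at least three, the atoms of the lattice of flats are single disks.

The safe histories from $\xi$ depend only on the flats $\operatorname{cl}\{e_i:v_i>u\}$, $u\ge0$. By Prop. 1(ii) with $g=1$, the same is true of $h(\xi)$. Hence $h_{\mathbf e}$ depends only on the flag of $\mathbf e$. Collect these functions into a vector valued exponential polynomial $H$, indexed by flags. By Lemmas 1 and 4, $H$ satisfies (6) with $z=p$, and
$$-\partial_lH(0^l,w)=\zeta\,T_l\cdots T_{r-1}H(0^{l-1},w,1). \tag{16}$$
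We draw three consequences from (16).

First, the vectors $c_l=-\partial_lH(0)$ satisfy
$$c_l=T_lc_{l+1}\quad(l<r),\qquad c_l(\mathcal F)=\zeta\sum_{f\in F_{l-1}\setminus F_l}h(\{(f,1)\})>0. \tag{17}$$

Second, Lemma 2 applies with $\Gamma=\zeta T$, where $T=T_1\cdots T_{r-1}$. Write $H=\sum A_\alpha e^{-\alpha\cdot v}$, with distinct $\alpha$ and $A_\alpha\ne0$. Let $A$ be the homogeneous part of highest degree of $A_\alpha$. Then (9) gives $\alpha_1\cdots\alpha_rA=\zeta^re^{-p}T^rA$. Since $T$ is invertible, *every exponent of $H$ has $\alpha_1\ne0$.*

Third, consider the conditions
$$(\mathrm W_i):\qquad\partial_iH=T_i\,\partial_{i+1}H\quad\text{on the hyperplane }v_i=v_{i+1}.$$
The cases $l=1,2$ of (16) give $(\mathrm W_1)$ at the points $(0,0,w)$. By (6), it holds on the whole hyperplane.

We now argue by induction. Let $1\le i\le r-2$, and assume $(\mathrm W_i)$ and $D_1=\dots=D_{i-1}=0$. We prove $D_i=0$ and $(\mathrm W_{i+1})$.

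*Step 1: moving the boundary condition.* By (8), $H(\rho v)=-\zeta^{-1}T^{-1}\partial_1H(v)$. Applying $(\mathrm W_i)$ at $\rho v$ shows that
$$Y=\partial_{i+1}H-TT_iT^{-1}\partial_{i+2}H$$
satisfies $\partial_1Y=0$ on the hyperplane $v_{i+1}=v_{i+2}$. As a function of $v_1$, $Y$ is an exponential polynomial with nonzero exponents. Such a function is constant only if it is zero. Hence
$$\partial_{i+1}H=TT_iT^{-1}\partial_{i+2}H\quad\text{on }v_{i+1}=v_{i+2}. \tag{18}$$

*Step 2: comparison at the origin.* Put $c=c_{i+2}$. Equations (17) and (18) give $(TT_i-T_{i+1}T)T^{-1}c=0$. By the commutation relations,
$$TT_i-T_{i+1}T=T_1\cdots T_{i-1}\,D_i\,T_{i+2}\cdots T_{r-1}.$$
Therefore $D_iy=0$, where $y=(T_1\cdots T_{i+1})^{-1}c$.

*Step 3: positivity.* By the induction hypothesis and Lemmas 5 and 6(i), every interval $[F_{i+1},E]$ is modular. For each such interval choose a function as in Lemma 6(ii), and let $\omega(\mathcal F)$ be its value at the atom $F_i$. Lemma 4, applied within the interval, gives $T_1\cdots T_i\,\omega=1$.

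By (17), $c$ depends only on $F_{i+1}$ and $F_{i+2}$, which $T_1,\dots,T_i$ do not alter. So the pointwise product $c\omega$ satisfies $T_1\cdots T_i(c\omega)=c$, and hence
$$T_{i+1}y=c\omega>0 .$$
Sum this over a class of $T_{i+1}$, of size $N$. The left side becomes $N-1$ times the sum of $y$ over the class. Thus every inner sum $\sum_{x'<\ell'}y(\ell',x')$ in Lemma 5 is positive.

Since $D_iy=0$, the outer sums in Lemma 5 must all be empty. Hence $D_i=0$. It follows that $TT_iT^{-1}=T_{i+1}$, and (18) becomes $(\mathrm W_{i+1})$. This completes the induction. All $D_i$ vanish, so the lattice is modular by Lemmas 5 and 6(i).

**(b) implies (c).** We use Birkhoff's theorem [12, Sec. 6.9]: each connected component of a simple modular matroid is a single point, a line with at least three points, or a finite projective geometry of rank at least three. The components give a direct sum decomposition of the code.

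A single point is an identically zero coordinate, which is excluded. A line is an MDS code with two check symbols. A projective geometry embedded in a vector space satisfies Desargues' theorem. By the classical coordinatization theorem and Wedderburn's theorem, it is then the projective space over some finite field. This is the geometry of the parity check columns of a Hamming code.

**(c) implies (d).** Each summand is of Hamming type, so it is solvable by Thm. 2. The summands evolve independently, so $R_\xi$ and $\Phi$ are products over the summands. A product of exponential polynomials is an exponential polynomial.

Clearly (d) implies (a). ∎

**Corollary 3.** *For any $\lambda>0$, a linear $(n,k)$ MDS code with $1\le k<n$ is solvable if and only if $n-k\le2$.*

*Proof.* Sec. IV covers $r\le2$. For $r\ge3$, choose a set $I$ of $r-3$ disks and four further disks $a,b,c,d$, which is possible since $n\ge r+1$. The flats $I\cup\{a,b\}$ and $I\cup\{c,d\}$ have rank $r-1$ and meet in rank $r-3$. So the lattice is not modular, and Thm. 3 applies. ∎

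## VI. Numerical Results

The table illustrates Thm. 2 and is not used in any proof. The roots were found numerically from (1), starting near $\gamma$ times the roots of $\Pi_0$.

For comparison we list the rate at which the stationary disk process passes from a correctable pattern to an uncorrectable one. This rate is $12\lambda^3/(1+\lambda)^4$ for the $(4,2)$ MDS code, and $(21\lambda^3+112\lambda^4)/(1+\lambda)^7$ for the binary $(7,4)$ Hamming code.

| Code | $\lambda$ | Roots $\alpha_a$ | Loss rate $\theta$ | Stationary rate | Its leading term |
|---|---|---|---|---|---|
| $(4,2)$ MDS | $0.1$ | $0.19614\pm0.18918i$ | $7.73\times10^{-3}$ | $8.20\times10^{-3}$ | $12.0\times10^{-3}$ |
| $(7,4)$ Hamming | $0.05$ | $0.18389,\ 0.08191\pm0.17027i$ | $2.30\times10^{-3}$ | $2.36\times10^{-3}$ | $2.63\times10^{-3}$ |

With restarts, the leading term given in [3] for the first row is $24\lambda^3=24\times10^{-3}$.

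## VII. Summary, Conclusions and Future Work

For exponential lifetimes and uninterrupted constant repair, we have computed the loss rate, the survival profile and the leading constant of every code of Hamming type. For codes with minimum distance at least three and no identically zero coordinate, the profile is an exponential polynomial exactly when the lattice of flats is modular.

The converse excludes exponential polynomial profiles. It does not exclude formulas of other kinds for the loss rate. Among codes of minimum distance two, we have treated those of Hamming type but have not classified the rest. We also do not know whether a Hamming code maximizes $R(t)$, for all $\lambda$ and $t$, among linear codes with the same field, length and dimension.

## Appendix A: Proof of Proposition 1

*Growth rate.* Let $Z(t)=(M_t1)(\emptyset)$, so that $1<Z(t)\le e^{n\zeta t}$ for $t>0$. Deleting failures, or initially failed disks, preserves safety. Hence $(M_t1)(\xi)\le Z(t)$. One unit of time without failures empties any state. These facts give
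$$Z(t+u)\le Z(t)Z(u)\le Z(t+u+1).$$
By the first inequality, $p=\lim t^{-1}\log Z(t)$ exists and $Z(t)\ge e^{pt}$. Iterating the second gives $Z(t)\le e^{p(t+1)}$, and so $p>0$. This proves (i).

*Bursts.* A *burst* is a safe history from the empty state, with $s\ge1$ failures and all gaps $x_{i+1}-x_i<1$, translated so that $x_1=0$. Its duration $x_s+1$ is at most $s$. Put
$$K_s(z)=\sum_{\mathbf f}\int_{\text{bursts}}e^{-z(x_s+1)}dx_2\cdots dx_s,\qquad K(z)=\sum_{s\ge1}\zeta^sK_s(z).$$
The histories on $[0,t]$ that begin and end in the empty state have total weight $Z_0(t)=Z(\max(t-1,0))$. They alternate between idle periods and bursts, so for $z>0$
$$\int_0^\infty e^{-zt}Z_0(t)\,dt=\sum_{j\ge0}\frac{K(z)^j}{z^{j+1}}.$$
By (i), this is finite exactly when $z>p$. Thus $K(z)<z$ for $z>p$, and $K(p)\ge p$. Monotone convergence gives $K(p)=p$. Since $K$ decreases, $p$ is the only positive solution.

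Cutting a burst at one of its gaps gives two bursts, so $K_{s+s'}(p)\le e^pK_s(p)K_{s'}(p)$. The sequence $e^p\zeta^sK_s(p)$ is therefore submultiplicative. It is also summable, so it decays geometrically.

Since durations are at most $s$, the series for $K$ converges uniformly in a complex neighborhood of $(p,\zeta)$. The $z$-derivative of $z-K$ at $p$ is at least $1$. By the implicit function theorem, $p$ is analytic in $\zeta$.

*The function $h$.* Call a safe history from $\xi$ *returning* if each of its failures occurs while some disk is down. Let $\tau$ be the time at which its last repair ends, with $\tau=0$ if $\xi=\emptyset$. Give these histories the measure
$$d\nu_\xi=\zeta^se^{-p\tau}dx_1\cdots dx_s,$$
and let $h(\xi)$ be its total mass. Then $h(\emptyset)=1$.

For $s\ge1$ we have $x_1<1$ and $\tau\le s+1$, and the failures form a translated burst. The $s$th term of $h$ is thus at most $\zeta^sK_s(p)$. Hence $e^{-p}\le h\le1+p$. The series also converges uniformly in $\xi$ in a complex neighborhood of $(p,\zeta)$. This proves (iv).

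*Convergence.* Let $m(t)=e^{-pt}Z_0(t)$ for $t\ge0$, and $m(t)=0$ for $t<0$. This bounded function satisfies
$$m(t)=e^{-pt}+(\chi*m)(t),\qquad t\ge0,$$
where $\chi$ is the measure with Laplace transform $y\mapsto K(p+y)/(p+y)$. It is an absolutely continuous probability measure with finite mean. By the key renewal theorem [14, XI.1], $m(t)$ tends to a limit $\kappa>0$.

A history on $[0,t]$ that visits the empty state splits uniquely into three pieces:

- a returning history, of duration $\tau$;
- a piece that begins and ends in the empty state;
- a final piece of duration $\sigma$, which is either void or a burst observed at a time $\sigma\in(x_s,x_s+1)$.

Let $\psi$ give mass $1$ to the void piece, and weight $\zeta^se^{-p\sigma}d\sigma\,dx_2\cdots dx_s$ to the other final pieces. If $\eta$ denotes the final state, these histories contribute
$$\iint m(t-\tau-\sigma)\,g(\eta)\,d\nu_\xi\,d\psi$$
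to $e^{-pt}(M_tg)(\xi)$.

Reflect the repair intervals of a final piece by $x\mapsto\sigma-x$. If $\eta=\{(e,v_e)\}_{e\in I}$, the result is a returning history from $\{(e,1-v_e)\}_{e\in I}$, with duration $\sigma$ and $s-|I|$ failures. This correspondence is a bijection up to null sets, and its Jacobian is $1$. Hence $\int g(\eta)\,d\psi=\langle g\rangle$. In particular, $\psi$ is finite.

A history that avoids the empty state on $[0,t]$ is returning, with $t<\tau\le t+1$. Such histories contribute at most $e^p\sup|g|\;\nu_\xi(\tau>t)$, which tends to $0$. By dominated convergence,
$$e^{-pt}(M_tg)(\xi)\to\kappa\,h(\xi)\langle g\rangle .$$
Now let $u\to\infty$ in $e^{-p(t+u)}M_{t+u}1=e^{-pt}M_t(e^{-pu}M_u1)$. Since $e^{-pu}M_u1\le e^p$, bounded convergence gives (iii). Taking $g=h$ then gives $\kappa=1/\langle h\rangle$, which proves (ii). ∎

## Appendix B: Proof of Lemma 6

Both parts are elementary facts of lattice theory, included for completeness.

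(i) A geometric lattice is upper semimodular. It is therefore modular if any two distinct elements $X,Y$ covered by a common element both cover $X\wedge Y$ [15, Sec. 3.3]. We use induction on the rank $d$, the cases $d\le3$ being immediate.

For $d\ge4$ all proper intervals are modular, so we may take $X$ and $Y$ to be coatoms. Choose atoms $a\le X$ and $b\le Y$, and a coatom $V\ge a\vee b$. Modularity above $a$ and above $b$ shows that $X\wedge V$ and $Y\wedge V$ have rank at least $d-2$. Modularity below $V$ then gives
$$\operatorname{rk}(X\wedge Y\wedge V)\ge d-3\ge1 .$$
So $X$ and $Y$ lie in the modular interval above some atom, and hence they cover their meet.

(ii) For an atom $x$, let $N(x)$ be the number of atoms minus the number of lines through $x$. Let $X$ be a coatom not above $x$; at least one exists. By modularity, each line through $x$ meets $X$ in exactly one atom. This is a bijection between the lines through $x$ and the atoms below $X$.

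Thus $N(x)$ equals the number of atoms not below $X$, for every such $X$. The function $x\mapsto1/N(x)$ has the required property. ∎
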